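# Online Knapsack and Truthful Bipartite Matching under Arbitrary Monotone Symmetric Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online knapsack and in budgeted truthful matching, the budget bounds a sum of costs or payments. We ask whether it needs to be a sum. We allow any constraint on the multiset of amounts spent that is preserved when an amount is lowered or deleted, such as a symmetric norm bound or packability into given bins. A known number of vertices arrive in random order. Each has one cost, is affordable alone, and has public values. Using one call to an exact offline solver, we obtain competitive ratios 16 for knapsack, 21 for truthful knapsack, and 74 for truthful bipartite matching, for every such budget.

If no value exceeds a known fraction $\varepsilon$ of the optimum, we obtain the fractions $1$, $1-1/e$ and $1/(6e)$ of the optimum, respectively, up to a loss of $O(\varepsilon^{1/3})$. For non-strategic knapsack we show that the exponent $1/3$ is optimal over this class of budgets. The constant $1-1/e$ matches the known offline impossibility for sums.

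## I. Introduction

This paper revisits the two problems studied by Vaze [1]. In the *online knapsack* problem, items with values and costs arrive in random order, and each is accepted or rejected on arrival. In *truthful budgeted bipartite matching*, each arriving left vertex reports a private cost. It may be matched at once to a free right vertex, and must then be paid at least that cost. In both problems the total amount spent is bounded.

The algorithms of [1] control spending in an unusual way. They solve the problem on a sample, and accept a later vertex only if it can be charged to its own vertex of the sample solution whose cost is at least as large. This argument never adds two costs. It needs only that a feasible list of amounts stays feasible when its entries are lowered or deleted. This suggests a question: *do good online algorithms and truthful mechanisms exist for every budget with this property?*

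Such budgets are common in the applications of [1]. Accepted jobs may have to finish by a deadline on machines of different speeds. Each crowd worker may have to be paid in full from one of many separate accounts. A relay network may be charged for its peak expense as well as its total.

The usual tools do not apply to these constraints. There is no meaningful ratio of cost to value. The constraint need not be convex either, so an algorithm may have to commit early to one of many incompatible ways of spending.

We first review earlier work. For a sum budget, the knapsack ratio $10e$ of [3] has been improved to $5.59$ [4], and $6.52$ is known for several knapsacks [5]. If every cost is at most a fraction $1/k$ of the capacity, a fraction $1-O(k^{-1/2})$ of the optimum is attainable [6], [7]. Matching without a budget has ratio $e$ [8].

Truthful procurement under a sum budget was introduced in [9]. For additive values in large markets, the optimal offline fraction is $1-1/e$ [10]; see also [11]. Online mechanisms with large constant ratios are known for submodular values [12], [13]. For truthful budgeted matching in large markets, [1] reports ratio 24, improving on [2], under an additional independence assumption on values and bids.

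Packing under a monotone symmetric budget was recently studied offline, without incentives [14]. For this class we know of no earlier online or truthful constant guarantee. The bound for general downward-closed constraints is $O(\log n\log r)$, where $r$ is the size of the largest feasible set [15], and no constant is possible in that generality [16].

Our contributions:

- For every monotone symmetric budget, in the model of Section II, we prove the guarantees below. The budget is accessed through one call to an exact offline solver, and everything else takes polynomial time. The last column assumes that $\varepsilon$ is known.

| Problem | Ratio on all instances | Fraction of $\mathsf{OPT}$ if $v_{\max}\le\varepsilon\,\mathsf{OPT}$ |
|---|---|---|
| Knapsack | $16$ | $1-10\varepsilon^{1/3}$ |
| Truthful knapsack | $21$ | $(1-1/e)(1-10\varepsilon^{1/3})$ |
| Truthful matching | $74$ | $1/(6e)-4\varepsilon^{1/3}$ |

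- For knapsack, a loss of order $\varepsilon^{1/3}$ is unavoidable already when the budget bounds the sum plus a multiple of the maximum. For a cardinality budget the loss is $O(\varepsilon^{1/2})$ [6].
- For truthful knapsack, the constant $1-1/e$ is optimal by [10]. Thus, in the large-market limit, no monotone symmetric budget is harder than the sum.
- For truthful matching, the limiting ratio $6e<16.4$ improves on 24 even for sums, and needs no independence assumption.

Several ingredients are borrowed. Using a sample solution as a template appears in [1] and in stochastic bin packing [17]. Re-solving on the vertices seen so far, and analysing this backwards in time, is due to Kesselheim et al. [7], [8]. We also use linear grouping [18] and the perturbed greedy algorithm [19]. The main new step is to show that a sample estimates the worth of *all* lists of prices simultaneously, with an error that does not depend on the budget or on the number of vertices.

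## II. Online Knapsack Problem

We describe the model for a general graph, since both problems use the same algorithm. Let $G=(L\cup R,E)$ have edge values $v(\ell,r)>0$, the largest being $v_{\max}$. Each $\ell\in L$ has a cost $c(\ell)\in[0,C]$. The number $n=|L|$ is known, and the left vertices arrive in uniformly random order together with their edges. Ties are broken by fixed vertex names.

A *monotone symmetric budget*, or simply a *budget*, is a family $\mathcal B$ of finite multisets of numbers in $[0,C]$. It contains $\{C\}$, and it is closed under deleting an entry and under lowering an entry. We write $\mathsf{OPT}$ for the largest value of a matching whose left vertices have their multiset of costs in $\mathcal B$. An algorithm with value $\mathsf{ALG}$ is *$\kappa$-competitive* if $\mathbb E\,\mathsf{ALG}\ge\mathsf{OPT}/\kappa$ on every instance.

In a *knapsack instance*, each left vertex, or *item*, has a single edge of value $v(\ell)$ to a right vertex of its own. In this section costs are revealed honestly, and the accepted costs must form a member of $\mathcal B$. The following assumption is used only where stated.

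**Assumption 1 (large market).** The algorithm is given $\varepsilon>0$ with $v_{\max}\le\varepsilon\,\mathsf{OPT}$.

A *price list* is a sequence $s=(s_1\ge\dots\ge s_k\ge0)$, and we put $s_{k+1}=-1$. A set of left vertices *fits* $s$ if its members can be given distinct positions, each with price at least the member's cost. If $s\in\mathcal B$, then the costs of any set that fits $s$ form a member of $\mathcal B$.

A *rule* is a possibly randomized offline procedure. It takes an unordered set $S$ of left vertices and a list $s$. It returns a matching from $S$, together with positions showing that the matched vertices fit $s$.

---

**Algorithm 1: LIST**

*Parameters:* a rule, a probability $p$, integers $d,b\ge1$, a waiting time $\tau$, and quotas $\beta_t$.

*Offline phase.*

1. Reject the first $\mathrm{Bin}(n,p)$ arrivals and call them $A$. Put $B=L\setminus A$ and $m=|B|$.
2. Compute an optimal solution $T$, under $\mathcal B$, of the instance made of $d$ copies of $A$. Let $s=(s_1,\dots,s_k)$ be its list of costs.
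3. For $h=1,\dots,\lfloor k/b\rfloor$, create *level* $h$ with price $s_{hb}$. Let $s^{(\beta)}$ be the list in which every level appears $\beta$ times.

*Decision phase.* Let $S_t$ be the first $t$ arrivals of $B$. Reject $S_\tau$. For $t=\tau+1,\dots,m$:

4. Run the rule on $(S_t,s^{(\beta_t)})$ with fresh random bits. If it gives the newest vertex a right vertex $r$ and a position of level $h$, call $(r,h)$ a *proposal*.
5. Accept the proposal, at price $s_{hb}$, if $r$ is free and level $h$ has been used fewer than $b$ times. In every other case reject the vertex.

---

The set $A$ contains each left vertex independently with probability $p$. Given $A$, the order of $B$ is uniform. We use $d>1$ only for knapsack instances, where each copy is a separate item. The decision phase has two settings.

- **Plain:** $b=\beta_t=1$. For knapsack, $\tau$ is the optimal cutoff of the classical secretary problem with $m$ candidates. For general graphs, $\tau=\lfloor m/2\rfloor$.
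- **Paced**, with an integer $q\ge2$: $b=q^2$ and $\beta_t=\lfloor bt/m\rfloor$. For knapsack, $\tau=0$. For general graphs, $\tau=\lceil m/e\rceil$.

The list $s$ is selected from infinitely many candidates because it suits the sample, so it might be useless for $B$. To rule this out we need a convenient measure of the worth of a list.

For $y>0$, let $\nu_y(X)$ be the largest size of a matching from $X$ that uses only edges of value at least $y$. This is the rank function of a transversal matroid. Let $\rho_y(X,s)$ be the largest size of such a matching whose left vertices also fit $s$. Define
$$F(X,s)=\int_0^{v_{\max}}\rho_y(X,s)\,dy,\qquad X_{\le x}=\{\ell\in X:c(\ell)\le x\}.$$
Lemmas 1–3 are proved in the Appendices.

**Lemma 1.** *For every set $X$ and every list $s$ of length $k$,*
$$\rho_y(X,s)=\min_{0\le j\le k}\big\{\,j+\nu_y(X_{\le s_{j+1}})\,\big\}.\tag{1}$$
*Every matching from $X$ whose left vertices fit $s$ has value at most $F(X,s)$. For knapsack instances, some such matching has value exactly $F(X,s)$.*

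In (1), the set $X$ enters only through the sets $X_{\le x}$, which form a chain. So a comparison along this chain gives a comparison for all lists.

**Corollary 1.** *Let $0<\theta\le1$ and $D_y\ge0$. Suppose that $\nu_y(Y_{\le x})\ge\theta\,\nu_y(X_{\le x})-D_y$ for all $x$ and $y$. Then, for every list $s$,*
$$F(Y,s)\ge\theta F(X,s)-\int_0^{v_{\max}}D_y\,dy .$$

*Proof.* Compare the minima in (1) term by term, using $j\ge\theta j$, and integrate. ∎

The next lemma uses this comparison to show that the learned list is good for the remaining vertices.

**Lemma 2.** *Let $s$ be the list of Step 2, and let $q\ge2$ be an integer.*

*(a) If $d=1$ and $0<p<1/2$, then*
$$\mathbb E F(B,s)\ge\theta p\Big(\mathsf{OPT}-\frac{v_{\max}}{1-2p}\Big),$$
*with $\theta=1$ for knapsack and $\theta=1/2$ for general graphs.*

*(b) For knapsack, if $d=q$ and $p=1/q$, then*
$$\mathbb E F(B,s)\ge(1-3/q)\,\mathsf{OPT}-q^2v_{\max}.$$

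*(c) For general graphs, if $d=1$ and $p=1/2$, then*
$$\mathbb E F(B,s)\ge\tfrac12(1-1/q)\,\mathsf{OPT}-13q^2v_{\max}.$$

Call a rule *$\alpha$-good* if its expected value on every input $(S,s)$ is at least $\alpha F(S,s)$.

**Lemma 3.** *Condition on $A$ and $s$, and let the rule be $\alpha$-good.*

*(a) In the plain setting, $\mathbb E\,\mathsf{ALG}\ge\alpha F(B,s)/e$ for knapsack, and $\mathbb E\,\mathsf{ALG}\ge\alpha F(B,s)/4$ for general graphs.*

*(b) In the paced setting,*
$$\mathbb E\,\mathsf{ALG}\ge\alpha\big[(a-4/q)F(B,s)-q^2v_{\max}\big],$$
*with $a=1$ for knapsack and $a=1/e$ for general graphs.*

Without Assumption 1, one vertex may carry most of the value. For this case let SINGLE run the classical secretary algorithm on the best edge value of each vertex, and accept at price $C$. Its expected value is at least $v_{\max}/e$.

Suppose that LIST earns at least $(\mathsf{OPT}-\kappa_2v_{\max})/\kappa_1$ in expectation. Choose between LIST and SINGLE with probabilities proportional to $\kappa_1$ and $e\kappa_2$. The terms in $v_{\max}$ cancel, and we get
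$$\mathbb E\,\mathsf{ALG}\ge\frac{\mathsf{OPT}}{\kappa_1+e\kappa_2}.\tag{2}$$

**Theorem 1.** *For every budget, online knapsack has a 16-competitive algorithm. Under Assumption 1, it has an algorithm with $\mathbb E\,\mathsf{ALG}\ge(1-10\varepsilon^{1/3})\,\mathsf{OPT}$.*

*Proof.* Use the rule that returns a most valuable subset fitting the list. By Lemma 1 it is $1$-good. We keep $\alpha$ general for later use.

Lemmas 2(a) and 3(a), together with (2), give the ratio
$$\frac{e}{\alpha p}+\frac{e}{1-2p}.\tag{3}$$
For $\alpha=1$ and $p=0.3$ this is below $16$.

For the second claim we may assume $\varepsilon\le10^{-3}$. Put $q=\lceil\varepsilon^{-1/3}\rceil$, so that $10\le q\le1.1\,\varepsilon^{-1/3}$. Lemmas 2(b) and 3(b) give
$$\mathbb E\,\mathsf{ALG}\ge\alpha\big[(1-7/q)\,\mathsf{OPT}-2q^2v_{\max}\big]\ge\alpha(1-10\varepsilon^{1/3})\,\mathsf{OPT}.\tag{4}$$
Feasibility is shown in Lemma 4. ∎

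**Lemma 4.** *In every run of LIST or SINGLE, the prices of the accepted vertices form a member of $\mathcal B$, and so do their costs.*

*Proof.* For SINGLE, use $\{C\}\in\mathcal B$. For LIST, the list $s$ belongs to $\mathcal B$. Charge the $i$th use of level $h$ to position $(h-1)b+i$ of $s$. These positions are distinct, and $s_{(h-1)b+i}\ge s_{hb}$ because $i\le b$. So the prices arise from $s$ by deleting and lowering entries. Each accepted cost is at most its price. ∎

**Remark 1.** The position is known at the moment of acceptance. If $\mathcal B$ means packability into given bins, we can pack $s$ once and place each accepted item immediately. So Theorem 1 applies to the multiple knapsack problem with any number of unequal bins, even when a single item can fill a bin.

We next show that the cube root in Theorem 1 cannot be improved.

**Theorem 2.** *For every sufficiently small $\varepsilon$, there is a budget of the form $\sum_i x_i+\lambda\max_i x_i\le\Lambda$ with the following property. Every randomized online algorithm has $\mathbb E\,\mathsf{ALG}\le(1-\varepsilon^{1/3}/60)\,\mathsf{OPT}$ on some knapsack instance with $v_{\max}\le\varepsilon\,\mathsf{OPT}$.*

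*Proof.* Let $n\in[7/\varepsilon,8/\varepsilon]$ be a multiple of $4$. Take $C=2$, $\lambda=n/2$ and $\Lambda=3n/2$. A *light* item has cost $1$ and value $1$. A *heavy* item has cost $2$ and value $5$. Let $H$ be the number of heavy items among the $n$ items.

Every set of light items is feasible. A set with $g\ge1$ heavy items is feasible exactly when its total cost is at most $n/2$, and then its value is at most $n/2+3g$. Hence
$$\mathsf{OPT}=\max\{n-H,\ n/2+3H\}\quad\text{if }H\le n/4,$$
and $\mathsf{OPT}=5n/4$ otherwise. In all cases $3n/4\le\mathsf{OPT}\le5n/4$, so $v_{\max}\le\varepsilon\,\mathsf{OPT}$.

Put $\delta=n^{-1/3}/10$ and $k=\lfloor n^{2/3}\rfloor$. Under the law $P_\pm$, the items are heavy independently with probability $1/8\pm\delta$. Let $\mathcal E$ be the event that the algorithm accepts a heavy item among the first $k$ arrivals.

The relative entropy between the two laws of these $k$ arrivals is at most $k(2\delta)^2/0.09<0.45$. By Pinsker's inequality their total variation distance is below $1/2$. Therefore
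$$P_-(\mathcal E)+P_+(\mathcal E^c)\ge1/2.$$

Let $H_0$ be the number of heavy items among the first $k$ arrivals. Under either law, Chebyshev's inequality shows that with probability $1-o(1)$ we have $|H-\mathbb EH|\le\delta n/2$ and $H_0\ge k/10$. Assume that both hold.

- Under $P_-$, on $\mathcal E$, the algorithm earns at most $n/2+3H$. It loses at least $n/2-4H\ge2\delta n$.
- Under $P_+$, on $\mathcal E^c$, it earns at most $\max\{n-H,\ n/2+3(H-H_0)\}$. It loses at least $\min\{4H-n/2,\ 3H_0\}\ge2\delta n$.

So under one of the laws the expected loss is at least $(1/4-o(1))\,2\delta n\ge n^{2/3}/21$. Each law is a mixture of fixed instances presented in uniformly random order. On one of these instances, the loss is at least a fraction $\frac4{105}n^{-1/3}\ge\varepsilon^{1/3}/60$ of $\mathsf{OPT}$. ∎

**Remark 2.** It is essential that each item has only one cost. Suppose that costs are pairs, lowered coordinatewise, and give item $i$ the pair $(i,n-i)$. These pairs are incomparable, so every downward-closed family of item sets is induced by a budget. The $\Omega(\log n/\log\log n)$ lower bound of [16] then applies.

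*Discussion:* In a large market, the worst-case loss over all budgets is $\Theta(\varepsilon^{1/3})$. Theorem 2 locates its source. The algorithm must choose between two incompatible lists, and it loses value for as long as it collects the evidence needed to choose.

## III. Truthful Budgeted Bipartite Matching

Now the costs are private, while the values remain public. An arriving vertex bids an amount in $[0,C]$. Its utility is its payment minus its true cost if it is matched, and zero otherwise. The *payments* must form a member of $\mathcal B$ in every run. The benchmark is still $\mathsf{OPT}$, which pays only true costs.

We call a mechanism *truthful* if, for every arrival order, every outcome of its random bits and all bids of the others, bidding the true cost maximizes a vertex's utility and makes it nonnegative.

We run LIST on the bids and pay each accepted vertex its price. Lemma 4 then gives budget feasibility. The rule must change, since the rule of Theorem 1 lets a vertex's position depend on its bid. The two rules below always offer the *most expensive* remaining position, and read the bid only after the offer is fixed.

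---

**Algorithm 2: RANK** (for knapsack instances)

1. Draw independent uniform $z_\ell\in[0,1]$ for $\ell\in S$. Scan $S$ in decreasing order of $v(\ell)(1-e^{z_\ell-1})$.
2. While positions remain, offer the scanned item the first unused position $j$. Assign it there if $c(\ell)\le s_j$, and discard it otherwise.

**Algorithm 3: SCAN** (for general graphs)

1. Scan the edges $(\ell,r)$ with $\ell\in S$ in decreasing order of value.
2. If $\ell$ has had no offer, $r$ is unmatched and a position remains, offer $\ell$ the vertex $r$ and the first unused position $j$. Assign both to $\ell$ if $c(\ell)\le s_j$, and discard $\ell$ otherwise.

---

For RANK we use the following theorem of Aggarwal, Goel, Karande and Mehta [19]; see also [20]. In online bipartite matching, give each offline vertex $\ell$ of weight $v(\ell)$ the score $v(\ell)(1-e^{z_\ell-1})$, with the $z_\ell$ independent and uniform on $[0,1]$. Match each arriving vertex to its free neighbour of highest score. Then, for every fixed arrival order, the expected matched weight is at least $1-1/e$ times the maximum.

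**Lemma 5.** *RANK is $(1-1/e)$-good on knapsack instances. SCAN is $1/3$-good on all graphs.*

*Proof.* For RANK, regard the items as the offline vertices. Let the positions arrive in the order $1,2,\dots,k$, with position $j$ adjacent to the items of cost at most $s_j$. An item that position $j$ passes over as too expensive is also too expensive for all later positions. So the algorithm of [19] produces exactly the assignment of RANK. By Lemma 1, the maximum matched weight is $F(S,s)$.

For SCAN, fix $y>0$ and stop after all edges of value at least $y$ have been scanned. Let $j$ be the number of assignments made so far. This is the number of output edges of value at least $y$. We claim that $\rho_y(S,s)\le3j$, which is clear if $j=k$.

If $j<k$, every offer so far had price at least $s_{j+1}$. Hence no vertex of $S_{\le s_{j+1}}$ has been discarded. Every scanned edge from this set therefore has an endpoint in the current matching, which has $2j$ endpoints. So $\nu_y(S_{\le s_{j+1}})\le2j$, and (1) proves the claim. Integrating over $y$ completes the proof. ∎

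**Theorem 3.** *For every budget, online knapsack has a truthful 21-competitive mechanism. Under Assumption 1, it has a truthful mechanism with*
$$\mathbb E\,\mathsf{ALG}\ge(1-1/e)(1-10\varepsilon^{1/3})\,\mathsf{OPT}.$$
*In both mechanisms, the payments always form a member of $\mathcal B$.*

*Proof.* Use RANK, so that $\alpha=1-1/e$. For $p=0.32$, the ratio (3) is below $21$. The second bound is (4). Feasibility is Lemma 4, and truthfulness is Lemma 6 below. ∎

**Remark 3.** Anari, Goel and Nikzad [10, Sections 1.1.1 and 6] prove that no truthful mechanism guarantees a fraction larger than $1-1/e$ for a sum budget. Their bound holds for randomized offline mechanisms, even as $v_{\max}/\mathsf{OPT}\to0$. An offline mechanism can simulate a random arrival order, so the constant in Theorem 3 is optimal.

**Theorem 4.** *For every budget, online bipartite matching has a truthful 74-competitive mechanism. Under Assumption 1, it has a truthful mechanism with*
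$$\mathbb E\,\mathsf{ALG}\ge\Big(\frac1{6e}-4\varepsilon^{1/3}\Big)\mathsf{OPT}.$$
*In both mechanisms, the payments always form a member of $\mathcal B$.*

*Proof.* Use SCAN, so that $\alpha=1/3$. Lemmas 2(a) and 3(a), together with (2), give the ratio $24/p+e/(1-2p)$. For $p=0.4$ this is below $74$.

For the second claim we may assume $\varepsilon^{1/3}\le1/(24e)$. Put $q=\lceil\varepsilon^{-1/3}\rceil$, so that $4e\le q\le1.1\,\varepsilon^{-1/3}$. Lemmas 2(c) and 3(b) give
$$\begin{aligned}
\mathbb E\,\mathsf{ALG}&\ge\frac13\Big[\Big(\frac1e-\frac4q\Big)\Big(\frac{1-1/q}{2}\,\mathsf{OPT}-13q^2v_{\max}\Big)-q^2v_{\max}\Big]\\
&\ge\Big(\frac1{6e}-\frac1q\Big)\mathsf{OPT}-2q^2v_{\max}\ \ge\ \Big(\frac1{6e}-4\varepsilon^{1/3}\Big)\mathsf{OPT}.
\end{aligned}$$
Feasibility and truthfulness again follow from Lemmas 4 and 6. ∎

**Lemma 6.** *SINGLE is truthful, and so is LIST with either RANK or SCAN.*

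*Proof.* SINGLE ignores the bids and pays $C$, which covers every cost.

For LIST, fix the order, the random bits and the other bids. A vertex of $A\cup S_\tau$ is rejected whatever it bids. Let $\ell$ arrive at a step $t>\tau$. The list $s$ and all earlier acceptances are determined before its arrival.

Within step $t$, the rule does not read the bid of $\ell$ before making it an offer. So the existence of an offer, its right vertex and its level do not depend on that bid. Neither does the availability test in Step 5. Thus either $\ell$ is rejected at every bid, or it faces one fixed price and is matched exactly when its bid is at most that price. In both cases the true cost is an optimal bid and gives nonnegative utility. ∎

*Discussion:* In [1], a sampled cost caps the bid of an accepted vertex, while the payment is proportional to value. Here the sampled cost is the payment itself, which is why no property of $\mathcal B$ beyond its definition is needed. The factor $1-1/e$ of large-market procurement appears as the factor $1-1/e$ of online matching, with the prices as the online vertices.

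## IV. Conclusions

With one cost per vertex and random arrivals, every monotone symmetric budget admits constant competitive ratios for knapsack and for truthful matching. For large-market knapsack, we determined the worst-case order of the loss without incentives, and the optimal limiting constant with incentives.

We do not claim that the constants 16, 21, 74 and $6e$ are optimal, or that the error term in Theorem 3 is. It remains open whether some budget makes large-market truthful matching strictly harder than the sum does.

## Appendix A: Proof of Lemma 1

A set that fits $s$ has at most $j$ members of cost greater than $s_{j+1}$. Its other members lie in $X_{\le s_{j+1}}$. This proves "$\le$" in (1).

For the converse, let $\rho$ be the minimum in (1). Taking $j=k$ shows $\rho\le k$. Build a basis $\ell_1,\ell_2,\dots$ of $X$ in the matroid $\nu_y$ greedily, in increasing order of cost. For every $x$, exactly $\nu_y(X_{\le x})$ of its members have cost at most $x$.

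For $1\le i\le\rho$, the term $j=\rho-i$ gives $\nu_y(X_{\le s_{\rho-i+1}})\ge i$. So $\ell_i$ exists and $c(\ell_i)\le s_{\rho-i+1}$. Hence the matchable set $\{\ell_1,\dots,\ell_\rho\}$ fits $s$, which proves (1).

The value of a matching is the integral over $y$ of the number of its edges of value at least $y$. This gives the upper bound $F(X,s)$.

For knapsack, the sets that fit $s$ form a transversal matroid, and $\rho_y(X,s)$ is the rank of the items of $X$ with value at least $y$. The greedy algorithm by value attains all these ranks at once. ∎

## Appendix B: Proof of Lemma 2

Order $L$ by increasing cost. Below, $P$ ranges over the prefixes of this order, including the empty one. Every set $L_{\le x}$ is a prefix.

When $d=1$, the restriction of an optimal solution to $A$ is feasible. By Lemma 1,
$$\mathbb EF(A,s)\ge\mathbb E\,v(T)\ge p\,\mathsf{OPT}.\tag{5}$$

**(a)** Fix $y$, and let $Q$ be the greedy basis of $L$ for $\nu_y$ in this order. Put $N_A=|Q\cap P\cap A|$ and $N_B=|Q\cap P\cap B|$, and let $D_y=\max_P(N_A-N_B)$.

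This is the maximum of a walk that steps up with probability $p$ and down otherwise. So $\Pr(D_y\ge i)\le(p/(1-p))^i$, and $\mathbb ED_y\le p/(1-2p)$.

We always have $\nu_y(P\cap B)\ge N_B$. For knapsack, $\nu_y(P\cap A)=N_A\le N_B+D_y$. In general,
$$\nu_y(P\cap A)\le\nu_y(P)=N_A+N_B\le2N_B+D_y.$$
In both cases $\nu_y(P\cap B)\ge\theta\,\nu_y(P\cap A)-\theta D_y$. Now apply Corollary 1 and (5).

**(b)** We use Kingman's inequality [21]. If a random walk starts at $0$ and has i.i.d. steps of mean $-\mu<0$ and variance $\sigma^2$, then its expected supremum is at most $\sigma^2/(2\mu)$.

Put $\eta=1/q$, and let $A^q$ be the instance made of $q$ copies of $A$. For knapsack, $\nu_y$ counts the items of value at least $y$. Define
$$D_y=\max_P\big[(1-\eta)\nu_y(P)-q\,\nu_y(P\cap A)\big],$$
$$D'_y=\max_P\big[(1-\eta)^2q\,\nu_y(P\cap A)-\nu_y(P\cap B)\big].$$
Each is the maximum of a walk with one independent step for each item of value at least $y$.

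The steps of the first walk have mean $-\eta$ and variance $q-1$. The steps of the second have mean $-\eta(1-\eta)$ and variance
$$\big((1-\eta)^2q+1\big)^2\eta(1-\eta)\le q^2\eta(1-\eta).$$
Hence $\mathbb ED_y\le q^2/2$ and $\mathbb ED'_y\le q^2/2$.

Let $s^*$ be the list of costs of an optimal solution on $L$. Every subset of $A^q$ that fits $s^*$ is feasible, so Lemma 1 gives
$$F(A^q,s)\ge v(T)\ge F(A^q,s^*).$$
Two applications of Corollary 1 give
$$F(A^q,s^*)\ge(1-\eta)\,\mathsf{OPT}-\int_0^{v_{\max}}D_y\,dy,$$
$$F(B,s)\ge(1-\eta)^2F(A^q,s)-\int_0^{v_{\max}}D'_y\,dy.$$
Therefore $\mathbb EF(B,s)\ge(1-\eta)^3\,\mathsf{OPT}-q^2v_{\max}$, which implies (b).

**(c)** Fix $y$ and put $\eta=1/q$. Deleting an element of a set lowers its matroid rank by $0$ or $1$, and these decrements sum to at most the rank. So $Z=\nu_y(P\cap A)$ is a self-bounding function of independent variables. For such functions, Boucheron, Lugosi and Massart [22] prove that
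$$\ln\mathbb Ee^{uZ}\le(e^u-1)\,\mathbb EZ\quad\text{for all real }u.\tag{6}$$
Since $p=1/2$, the variable $\nu_y(P\cap B)$ has the same law as $Z$. Call their common mean $\mu(P)$.

Group the prefixes by the integer $i=\lfloor\mu(P)\rfloor$. For each nonempty group, let $P_i^-$ and $P_i^+$ be its shortest and longest members, and put
$$W_i=(1-\eta)\nu_y(P_i^+\cap A)-\nu_y(P_i^-\cap B).$$
By monotonicity of the rank,
$$D_y:=\max_P\big[(1-\eta)\nu_y(P\cap A)-\nu_y(P\cap B)\big]\le\max_iW_i.$$

Take $u=\eta/3\le1/6$. The Cauchy–Schwarz inequality and (6) give
$$\ln\mathbb Ee^{uW_i/2}\le\tfrac12\big[(e^{u(1-\eta)}-1)(i+1)-(1-e^{-u})\,i\big]\le\frac1{10}-\frac{\eta^2i}{12}.$$
The last step uses $e^x-1\le x+x^2$ and $1-e^{-x}\ge x-x^2/2$ on $[0,1]$.

Summing over $i$, we get $\mathbb Ee^{uD_y/2}\le e^{1/10}(1+12q^2)\le14q^2$. By Jensen's inequality,
$$\mathbb ED_y\le6q\ln(14q^2)\le13q^2\qquad(q\ge2).$$
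Now apply Corollary 1 with $\theta=1-\eta$, and then (5). ∎

## Appendix C: Proof of Lemma 3

Given $S_t$, the newest vertex is uniform in $S_t$ and independent of the rule's output. So the proposal of step $t$, valued at zero if there is none, has expected value at least
$$\frac{\alpha}{t}\,\mathbb EF(S_t,s^{(\beta_t)}).\tag{7}$$

Condition on $S_t$, on its newest vertex and on the random bits of step $t$. This fixes the proposal $(r,h)$. Now reveal the steps $u=t-1,t-2,\dots,\tau+1$ in this order. Given everything revealed so far, the $u$th arrival is uniform in $S_u$ and independent of the rule's output at step $u$. Hence, conditionally,
$$\Pr(\text{step }u\text{ proposes }r)\le\frac1u,\qquad\Pr(\text{step }u\text{ proposes level }h)\le\frac{\beta_u}{u}.\tag{8}$$
For knapsack, the first probability is zero. The proposal of step $t$ is certainly accepted if $r$ was not proposed earlier and $h$ was proposed fewer than $b$ times.

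**(a)** Restricting a matching that attains $\rho_y(B,s)$ to $S_t$ shows that $\mathbb EF(S_t,s)\ge(t/m)F(B,s)$. By (7) and (8),
$$\mathbb E\,\mathsf{ALG}\ge\alpha F(B,s)\cdot\frac1m\sum_{t=\tau+1}^m\ \prod_{u=\tau+1}^{t-1}\Big(1-\frac gu\Big),$$
where $g=1$ for knapsack and $g=2$ in general.

For $g=1$, the factor multiplying $\alpha F(B,s)$ is the optimal success probability in the classical secretary problem, which is at least $1/e$.

For $g=2$ and $m\ge4$, the product equals $\tau(\tau-1)/((t-1)(t-2))$. The sum telescopes to $\tau(m-\tau)/(m-1)\ge m/4$. For $1\le m\le3$, its first term alone is $1\ge m/4$. The case $m=0$ is trivial.

**(b)** If $m<b$, then $F(B,s)\le q^2v_{\max}$ and the claim is trivial. It is also trivial if $a<4/q$. Assume that neither holds. We bound three losses.

*Grouping.* A vertex in position $i\ge b$ of $s$ can move to level $\lfloor i/b\rfloor$, whose price is at least $s_i$. Each level receives at most $b$ vertices, and fewer than $b$ vertices are lost. Hence
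$$F(B,s^{(b)})\ge F(B,s)-q^2v_{\max}.\tag{9}$$

*Scaling.* Put $\lambda=bt/m$ and $x_t=\min\{1,\ 3/(2\sqrt\lambda)\}$. We claim that
$$\mathbb EF(S_t,s^{(\beta_t)})\ge\frac tm(1-x_t)F(B,s^{(b)}).\tag{10}$$
We may assume $\lambda\ge1$. Fix $y$, a matching that attains $\rho_y(B,s^{(b)})$, and an assignment of its left vertices to levels.

For each level separately, pad its group with other vertices of $B$ to exactly $b$ vertices. The number $Z$ of these in $S_t$ is hypergeometric, with mean $\lambda$ and variance at most $\lambda$. Retain a uniformly random $\min\{Z,\beta_t\}$ of them. Then
$$\mathbb E\min\{Z,\beta_t\}\ge\lambda-\mathbb E(Z-\lambda)^+-1\ge\lambda-\tfrac12\sqrt\lambda-1\ge\lambda(1-x_t).$$
By symmetry, each of the $b$ vertices is retained with probability at least $(t/m)(1-x_t)$. After the padding is dropped, the retained vertices fit $s^{(\beta_t)}$. Integrating over $y$ proves (10). Since $\sum_{t\le m}t^{-1/2}\le2\sqrt m$, we also have
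$$\frac1m\sum_{t=1}^mx_t\le\frac3q.$$

*Exhausted levels.* In (8) we have $\beta_u/u\le b/m$. So the probability that level $h$ was proposed at least $b$ times before step $t$ is at most
$$w_t=\Pr\big(\mathrm{Bin}(t-1,b/m)\ge b\big).$$
Counting the successes after the $b$th in $m$ independent trials gives
$$\frac bm\sum_{t=1}^mw_t=\mathbb E\big(\mathrm{Bin}(m,b/m)-b\big)^+\le\frac{\sqrt b}2.$$
Thus $\frac1m\sum_tw_t\le\frac1{2q}$.

*Conclusion.* By (8), the vertex $r$ was not proposed earlier with probability at least $a_t$. Here $a_t=1$ for knapsack, and $a_t=\tau/(t-1)$ in general. In the latter case,
$$\frac1m\sum_{t>\tau}a_t\ge\frac\tau m\ln\frac m\tau\ge\frac1e-\frac1m\ge\frac1e-\frac1{2q}.$$
The proposal of step $t$ is accepted with conditional probability at least $(a_t-w_t)^+$. Also $(1-x_t)(a_t-w_t)^+\ge a_t-w_t-x_t$. By (7) and (10),
$$\mathbb E\,\mathsf{ALG}\ge\alpha F(B,s^{(b)})\cdot\frac1m\sum_{t>\tau}(a_t-w_t-x_t)\ge\alpha\Big(a-\frac4q\Big)F(B,s^{(b)}).$$
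Together with (9), this proves (b). ∎
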